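\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ramp}{\operatorname{ramp}}

\begin{document}
\title{A Near-Tight Lower Bound for Gradient-Free Multi-Agent\\ Nonconvex Nonsmooth Optimization with Exact Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many function evaluations per agent a network needs to find a $(\delta,\epsilon)$-Goldstein stationary point of a sum of local costs on $\R^M$. The sum is $L$-Lipschitz with initial gap at most $\Delta$, and evaluations are exact. Let $\kappa=L/\epsilon$ and $T=\Delta/(\delta\epsilon)$. Suppose that $T$ lies between a large constant and any fixed power of $\kappa$, and that $M$ is at least a large constant times $\log T$. We prove that every randomized method needs $M\min\{M,\kappa^2\}\,T$ evaluations, up to a polylogarithmic factor, even with unlimited communication. The best previous lower bound for exact values was of order at most $MT$. We also show that the new bound is attained up to polylogarithmic factors, which determines the minimax complexity in this range. The main tool is a bounded random function that hides a descent direction from exact queries without creating stationary points.
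\end{abstract}

\section{Introduction}

Suppose that $N$ agents on a connected network want to solve
\begin{equation}\label{sum}
\min_{x\in\R^M}\ f(x):=\sum_{i=1}^N f_i(x),
\end{equation}
where $f$ is $L$-Lipschitz but need not be smooth or convex. Agent $i$ can evaluate $f_i$ and has no access to derivatives, as happens when $f_i$ is the output of a simulator. Hajinezhad and Zavlanos \cite{HZ} proposed a primal-dual method for this setting, based on Gaussian smoothing \cite{NS}. Their guarantee concerns the smoothed problem. It leaves open how many function values the nonsmooth problem itself requires.

The standard goal for the nonsmooth problem is now a $(\delta,\epsilon)$-stationary point in the sense of Goldstein \cite{Go,ZL}. Let $\Delta$ bound the initial gap, and write
\[
\kappa:=L/\epsilon,\qquad T:=\Delta/(\delta\epsilon).
\]
Following \cite{LZJ,CXL,CMO}, Kornowski and Shamir \cite{KS} showed that $O(M\kappa^2T)$ evaluations suffice. Distributed methods were developed in \cite{LX,SS}. When gradients are also available, Davis et al.\ \cite{DD} need $\tilde O(M\kappa T)$ oracle calls, and $\tilde O(MT)$ calls if $f$ is weakly convex.

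Lower bounds are less complete. For stochastic oracles, $\Omega(M\kappa^2T)$ evaluations are necessary under various parameter restrictions \cite{ZW,XY}, but the factor $\kappa^2$ there is produced by noise. Kornowski \cite{Ko} proved that zero-respecting methods need $\Omega(\kappa^2T)$ exact gradients, in dimension of order $\kappa^2T$ and for $T\lesssim\kappa^2$. For exact values, the closest result is due to Xia and Yuan \cite{XY}. They prove $\Omega(M\min\{T,\kappa^2\})$ in sufficiently high dimension, and they pose the exact-value complexity as an open problem. The analogous question for convex minimization was answered in \cite{Ke,ZZ}.

We show that, up to polylogarithmic factors, the number of exact evaluations per agent that is necessary and sufficient is
\begin{equation}\label{answer}
M\min\{M,\kappa^2\}\,T=\min\Big\{\frac{M^2\Delta}{\delta\epsilon},\ \frac{ML^2\Delta}{\delta\epsilon^3}\Big\}.
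\end{equation}
This holds for each fixed integer $p\ge1$ whenever $C_p\le T\le\kappa^p$ and $M\ge C_p\log T$, where $C_p$ depends only on $p$. Our main result is the lower bound. For $M\ge\kappa^2$ it shows that the method of \cite{KS} is nearly optimal even without noise. To show that it is also sharp for $M<\kappa^2$, we include a cutting-plane method.

The lower bound repeats one hard descent step about $T$ times. The usual hard function, a maximum of random linear forms, varies far more than it descends, so repeating it consumes too much of the gap $\Delta$. We replace it with a linear function hidden under a \emph{bounded} random mask. We join the copies by a hidden path, as in lower bounds for local search and fixed points \cite{Al,HPV}. Gates between stages, and recursion to enlarge the gap, also appear in \cite{XY} with a different construction. Lemma~\ref{probe} is in the spirit of the exact-value arguments of \cite{Ke,ZZ}, and we claim no novelty for it.

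The outer loop of our algorithm follows \cite{DD}. Its separation routine is a nonconvex counterpart of the one in \cite{LSV}. It borrows two ideas from analysis: a nearly steepest chord forces approximate differentiability \cite{LP}, and a Lipschitz function is nearly affine at most scales \cite{Do}.

\medskip\noindent{\bf Notation.} Norms are Euclidean, and $\mathbb B(x,r)$ is a closed ball. We write $\clip_{a,b}(t)=\min\{b,\max\{a,t\}\}$ and $\ramp_{a,b}(t)=\clip_{0,1}((t-a)/(b-a))$. The letters $c,C$ denote positive absolute constants that may change from line to line, and subscripts show any dependence. Statements about gradients of Lipschitz functions hold almost everywhere. A function \emph{decreases at rate $a$ along $u$} if its derivative along $u$ is at most $-a$.

\section{Problem Definition and Proposed Constructions}

Agent $i$ may request the exact value of $f_i$ at any point. The agents know $L,\Delta,\delta,\epsilon$, share a random seed, and send real numbers to their neighbors. The \emph{cost} of a method is the worst-case number of evaluations made by any one agent. Communication and arithmetic are not charged. The agents can evaluate $f$ at a common point by making one local evaluation each and adding the results along a spanning tree. Hence a centralized method runs on the network at the same cost, using only scalar messages.

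\subsection{Preliminaries}

Let $\partial f$ be the Clarke subdifferential, and put
\[
\partial_\delta f(x):=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\delta)}\partial f(y).
\]
The point $x$ is \emph{$(\delta,\epsilon)$-stationary} if this set contains a vector of norm at most $\epsilon$. We use three published facts, all for the upper bound.
\begin{itemize}
\item[F1.] If $f$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$ and $\kappa,T\ge1$, then $O(M\kappa^2T)$ evaluations suffice to produce $x$ with $\E\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$ \cite[Theorem 5]{KS}.
\item[F2.] A convex body in $\R^M$ with centroid $0$ and identity covariance lies in $\mathbb B(0,M+1)$ \cite[Theorem 4.1]{KLS}.
\item[F3.] A halfspace containing a point of norm at most $t$ contains at least a fraction $1/e-t$ of the volume of such a body \cite[Theorem 3]{BV}.
\end{itemize}

\subsection{The Proposed Mask}\label{sec:mask}

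We want to hide a vector $\theta\in\R^n$ by adding a random function to $\ip\theta z$. A Gaussian linear form $\ip gz$ hides it well, but is very large when $z$ is parallel to $g$. We therefore move on to a fresh form before the current one becomes large. The test for moving on cannot use $\ip gz$ directly, because the switching surface would reveal $g$. It compares the form with many independent ones instead.

Let $b=\lceil2\log_2n\rceil+1$ and $\theta\sim\mathcal N(0,I/n)$. For $1\le l<2^b$, \emph{group} $l$ consists of a \emph{leader} $g_{l,0}$ and \emph{followers} $g_{l,1},\dots,g_{l,4n}$. All are standard Gaussian vectors, independent of each other and of $\theta$. Put $g_{2^b,0}=0$, $\rho_{2^b}=0$, and
\[
\rho_j(z):=\max_{j\le l<2^b}\ \max_{a}\ |\ip{g_{l,a}-g_{l,0}}z|\qquad(1\le j<2^b).
\]
Note that $\rho_j$ is nonincreasing in $j$. Let $\tau_1,\dots,\tau_b$ be independent, with $\tau_i$ uniform on $(ib,(i+1)b)$. Define $J=J(z,\tau)$ by a binary search: start from $J=1$ and, for $i=1,\dots,b$,
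\begin{equation}\label{search}
\text{replace $J$ by $J+2^{b-i}$ if }\ \rho_{J+2^{b-i}-1}(z)>\tau_i .
\end{equation}
For a parameter $\nu>0$, the mask and the masked function are
\[
\Xi(z):=\nu\,\E_\tau\ip{g_{J(z,\tau),0}}z,\qquad \Gamma(z):=\ip\theta z+\Xi(z).
\]
Averaging over $\tau$ makes $\Xi$ continuous. Because the thresholds increase with $i$, at most $b+1$ leaders enter this average at any point.

\subsection{The Proposed Algorithm}

Algorithm~\ref{outer} keeps a convex set $\Omega$ of candidate descent directions at the current point $x$. Let $\bar u$ and $\Sigma$ be the centroid and covariance of $\Omega$, and let $\ell$ be an integer parameter. If $\bar u$ gives too little descent, the algorithm examines the function
\begin{equation}\label{Phi}
\Phi(q,t):=\frac8{\delta\epsilon}\,f\Big(x+\frac{\delta}{2\ell^3}(t\bar u+\Sigma^{1/2}q)\Big)+\frac{2t}{\ell^3},\qquad(q,t)\in\R^M\times\R .
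\end{equation}
In these coordinates a direction $u$ is represented by $v_u:=\ell^3(\Sigma^{-1/2}(u-\bar u),1)$. The centroid is represented by $w_0:=(0,\ell^3)$.

\begin{algorithm}[ht]
\caption{Descent with cuts}\label{outer}
\begin{algorithmic}[1]
\State Set $x=0$.
\State Set $\Omega=\mathbb B(0,1)$.
\For{$\lceil4M\log(8\kappa)\rceil$ iterations, or until $\Omega$ has zero volume}
\State If $f(x+\delta\bar u/2)\le f(x)-\delta\epsilon/8$, replace $x$ by $x+\delta\bar u/2$ and go to line 2.
\State Obtain $a$ from Algorithm~\ref{cut} applied to \eqref{Phi}. Replace $\Omega$ by $\{u\in\Omega:\ip a{v_u}\le1/16\}$.
\EndFor
\State Output $x$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{cut} works with a function $\Phi$ on $\R^n$ and uses the parameters
\[
W=\ell^4\sqrt n,\qquad m=20\ell,\qquad K=n\ell^{11},\qquad\eta=10^{-4}/W .
\]
The \emph{chord} $(y,r,w)$ has slope $D(y,r,w):=(\Phi(y+rw)-\Phi(y))/r$. Given the current chord, put
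\[
r_k:=2^{-k}r,\qquad X_k:=y+r_mz+\tau rw,
\]
where $\tau$ is uniform on $\{0,2^{-k},\dots,1-2^{-k}\}$. The vectors $z,\zeta,\xi$ are standard Gaussian, and every draw is fresh. The update in line 5 is a damped randomized Kaczmarz step \cite{SV}.

\begin{algorithm}[ht]
\caption{A cut from function values}\label{cut}
\begin{algorithmic}[1]
\State Set $(y,r,w)=(0,1,w_0)$ and $s=1$. Return $0$ if any $z$ or $\zeta$ drawn has norm above $\ell\sqrt n$.
\For{$\ell^2$ rounds}
\State Draw a chord $(X_k,r_k,w)$ for each $1\le k\le K$, and a chord $(X_k,r_k,w+\zeta)$ for each $2m\le k\le K$. If one has slope at least $2s$, make the first such chord current, double $s$, and start the next round.
\State Draw $k$ uniformly from $\{3m,\dots,K-m\}$ and draw $X=X_{2m}$. Put $Z=X+2r_kw$, $\sigma=\sqrt2\,r_k$, and
\[
\Psi(\xi)=\frac{\Phi(Z+\sigma\xi)-\Phi(Z-\sigma\xi)}{2\sigma s},\qquad\hat\Psi=\clip_{-3,3}(\Psi).
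\]
\State From $a_1=0$, repeat $n\ell^2$ times: $a_1\leftarrow a_1+(\hat\Psi(\xi)-\ip{a_1}\xi)\,\xi/(\|\xi\|^2+n)$.
\State Put $\Theta(\xi)=\Psi(\xi)-\ip{a_1}\xi$. Over $n\ell^2$ new samples, let $\hat p$ be the frequency of $|\Theta(\xi)|<\eta$, and let $\hat d$ be the mean of $\xi\clip_{-\eta,\eta}(\Theta(\xi))$.
\State If $\hat p\ge1/2$ and $a:=a_1+\hat d/\hat p$ satisfies $\ip aw\ge1/8$, return $a$.
\EndFor
\State Return $0$.
\end{algorithmic}
\end{algorithm}

\section{The Complexity Analysis}

\noindent{\bf Assumptions A.}
\begin{itemize}
\item[A1.] The sum $f$ is $L$-Lipschitz, and $\epsilon\le L$.
\item[A2.] The initial gap satisfies $f(0)-\inf f\le\Delta$.
\end{itemize}
Nothing is assumed about the individual functions $f_i$. We reach the lower bound through four lemmas. All proofs are in the appendix.

The first lemma limits what exact maxima reveal about a Gaussian vector. A \emph{probe} is a list of affine functions. Its reply is the largest of their values, together with the first index that attains it.

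\begin{lemma}\label{probe}
Let $X$ be a standard Gaussian vector. Let $\cT$ record the replies to $P$ probes of $X$, each of length at most $A$ and each determined by the earlier replies.
\begin{itemize}
\item[(a)] We have $\E\|\E[X\mid\cT]\|^2\le8P\log(2A)$.
\item[(b)] Suppose that $X$ is split into blocks and every listed function depends on a single block. Then the blocks are conditionally independent given $\cT$.
\end{itemize}
\end{lemma}

The next lemma is the main step. The mask is small, and it varies slowly in the two directions that we will need for descent. Even so, it hides $\theta$ for about $\nu^2n^2/b^2$ queries.

\begin{lemma}\label{mask}
Let $n\ge C$ and $0<\nu\le10^{-6}b^{-4}$. There is an event $\mathcal G$ of probability at least $1-n^{-2}$ on which the following hold.
\begin{itemize}
\item[(a)] We have $0.9\le\|\theta\|\le1.1$. On $\mathbb B(0,12)$, $|\Xi|\le10^{-3}$ and $\Xi$ is $36\nu b^2\sqrt n$-Lipschitz.
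\item[(b)] Every open ball $U\subset\mathbb B(0,12)$ contains a point $z'$ such that $|\ip{\nabla\Xi}\theta|\le10^{-3}$ and $|\ip{\nabla\Xi}{z'}|\le10^{-3}$ on $U$.
\end{itemize}
Moreover, let a randomized algorithm evaluate $\Gamma$ at no more than $Q\le n^2$ points of $\mathbb B(0,10)$. Given $\mathcal G$, the probability that one of these points lies within $1/2$ of $\theta$ is at most $Cb\sqrt Q/(\nu n)+C/n$.
\end{lemma}

To repeat this difficulty many times, we put it in a form that is preserved under composition.

\begin{definition}
An $(R,G,\omega,Q,\pi)$-\emph{maze} in $\R^n$ consists of random functions $h:\R^n\to\R$ and $e:\R^n\to[0,1]$, and a deterministic function $h_0\ge0$ with $h_0(0)=0$, such that:
\begin{itemize}
\item[M1.] Always, $h$ and $h_0$ are $G$-Lipschitz, $|h-h_0|\le R$, and $e$ is $(\omega/R)$-Lipschitz.
\item[M2.] Always, on each open unit ball where $e$ is not identically $1$, there is one unit vector along which $h$ decreases at rate $1$ and $e$ is nondecreasing.
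\item[M3.] A randomized algorithm that makes at most $Q$ evaluations of $h$ queries a point with $e>0$ with probability at most $\pi$.
\end{itemize}
\end{definition}

We call $\{e>0\}$ the \emph{exit}. By M2 the exit contains every stationary point, and by M3 it is hard to find.

\begin{lemma}\label{base}
For $0<\pi<1$, $n\ge C_\pi$ and $G\ge140$, there is a $(60000,G,240,Q,\pi)$-maze in $\R^n$ with $Q=c_\pi\,n\min\{n,G^2\}/\log^{10}n\le n^2$.
\end{lemma}

The following lemma multiplies the gap and the difficulty by the same factor, up to constants. All copies use the same $n$ coordinates.

\begin{lemma}\label{chain}
Suppose that there is an $(R,G,\omega,Q,\pi)$-maze in $\R^n$ with $R\ge100$ and $\omega\ge1$. Then, for all positive integers $k$ and $n_0$, there is a maze in $\R^{n+n_0+1}$ with parameters
\[
\big(2100kR,\ \ C(G+k\omega),\ \ 6300k,\ \ kQ/2,\ \ 2\pi+k^2Q2^{-n_0}\big).
\]
\end{lemma}

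A bounded number of applications gives the main theorem.

\begin{theorem}\label{lower}
For each integer $p\ge1$ there is a constant $C_p$ with the following property. Let $C_p\le T\le\kappa^p$ and $M\ge C_p\log T$. On any network, a randomized method that finds a $(\delta,\epsilon)$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions A has cost at least
\[
\frac{M\min\{M,\kappa^2\}\,T}{C_p\log^{10}M}.
\]
If all agents hold the same local function, the bound applies to their total number of evaluations.
\end{theorem}

Queries and outputs may lie anywhere in $\R^M$. For fixed $L$, $\Delta$ and $a>0$, the hypotheses cover all $\epsilon^a\le\delta\le1$, once $\epsilon$ is small and $M\gtrsim\log(1/\epsilon)$. An exact oracle is in particular unbiased, so the bound also holds in the oracle model of \cite{HZ}.

We now turn to sharpness. The last lemma turns a rising chord into a cut.

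\begin{lemma}\label{cutlemma}
Let $\ell\ge C$, $2\le n\le e^\ell$ and $w_0=(0,\dots,0,\ell^3)$. Let $\Phi:\R^n\to\R$ be $e^\ell$-Lipschitz with $\Phi(w_0)-\Phi(0)\ge1$. Algorithm~\ref{cut} uses $O(n\ell^{13})$ evaluations, and its output $a$ has the following properties.
\begin{itemize}
\item[(a)] With probability at least $1-e^{-\ell/2}$, we have $\ip a{w_0}+\ell^2\|a\|\ge1/8$.
\item[(b)] Fix $v$ with $\|v\|\le n\ell^4$ such that $\ip{\nabla\Phi}v\le0$ within distance $1$ of the segment $[0,w_0]$. With probability at least $1-e^{-\ell/2}$, we have $\ip av\le1/16$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{upper}
Under Assumptions A, let $\ell=\lceil C\log(2M\kappa(1+T))\rceil$. Algorithm~\ref{outer} has cost $O(M^2(1+T)\ell^{14})$ and outputs a $(\delta,\epsilon)$-stationary point with probability at least $2/3$.
\end{theorem}

By Markov's inequality, F1 with $\epsilon/3$ in place of $\epsilon$ gives the same success probability at cost $O(M\kappa^2T)$. Together with the two theorems, this proves the following.

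\begin{corollary}
Fix $p$, and let $C_p\le T\le\kappa^p$ and $M\ge C_p\log T$. Under Assumptions A, the smallest cost of finding a $(\delta,\epsilon)$-stationary point with probability $2/3$ from exact values equals \eqref{answer}, up to factors polylogarithmic in $M\kappa$.
\end{corollary}

For comparison, if $\nabla f$ is $(\epsilon/\delta)$-Lipschitz, gradient descent with finite differences costs $O(MT)$. In the range above, nonsmoothness therefore costs an additional factor $\min\{M,\kappa^2\}$, up to logarithms.

\section{Conclusion}

We determined, up to polylogarithmic factors, how many exact evaluations per agent Goldstein stationarity requires when $T$ is large but polynomial in $\kappa$ and $M\gtrsim\log T$. The logarithmic exponents were not optimized. The algorithm establishes an oracle bound only: it relies on exact values at very short distances, and we have not tested it numerically. For general local functions, the total number of evaluations in the network lies between \eqref{answer} and $N$ times \eqref{answer}, up to logarithms. We leave its exact dependence on $N$ open.

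\appendix
\section*{APPENDIX}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Lemma~\ref{probe}}

(a) Let $Y=\E[X\mid\cT]$, viewed as a function of the replies, and put $V=\ip YX-\|Y\|^2/2$. Then $\E V=\E\|Y\|^2/2$. Extend $Y$ and the probing rule arbitrarily to reply sequences that cannot occur.

Fix a sequence of $P$ indices. Consider the modified run in which each probe is answered with the prescribed index and the value of that function. This run makes at most $P$ adaptive linear measurements of $X$. Let $\Pi$ be the projection onto their span. After Gram--Schmidt orthogonalization, each new measurement is a fresh standard Gaussian, so $\E e^{\|\Pi X\|^2/4}\le2^{P/2}$. Given the replies, $(I-\Pi)X$ is standard Gaussian on the orthogonal complement. We also have
\[
V\le\|\Pi X\|^2+\ip Y{(I-\Pi)X}-\|Y\|^2/4 .
\]
Hence $\E e^{V/4}\le2^{P/2}$ in the modified run.

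For each $X$, the true run agrees with one of at most $A^P$ modified runs. Thus $\E e^{V/4}\le(2A)^P$ in the true run, and Jensen's inequality gives (a).

(b) Suppose that the blocks are independent given the earlier replies. The next reply names a winning block and a value $y$. It conditions the winning block on its own maximum and maximizing index. It conditions each other block on its listed functions being less than $y$, or at most $y$, according to their positions in the list. The conditional law is again a product, and (b) follows by induction.

\subsection{Proof of Lemma~\ref{mask}}

Let $\mathcal G$ be the event that $0.9\le\|\theta\|\le1.1$ and, for all $l$ and $a$,
\[
\|g_{l,a}\|\le2\sqrt n,\qquad|\ip{g_{l,a}}\theta|\le b,\qquad\Big\|\frac1{4n}\sum_{a'\ge1}g_{l,a'}\Big\|\le1 .
\]
There are $O(n^3)$ vectors and $b^2\gg\log n$. Gaussian tail bounds therefore give $\PP(\mathcal G)\ge1-n^{-2}$. Put $B=b(b+1)\le2b^2$.

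\medskip\noindent\emph{Step 1: the search.} The final index satisfies
\begin{equation}\label{final}
\rho_J(z)\le B,\qquad\text{and}\qquad\rho_{J-1}(z)>b\ \text{ if }J>1.
\end{equation}
Indeed, the last test in \eqref{search} that fails is made at index $J$, and $J=2^b$ if none fails. The last test that succeeds is made at index $J-1$.

Define the \emph{main path} by moving at step $i$ exactly when the tested value is at least $(i+1)b$. The search can leave this path only by moving at a step $i$ whose tested value lies in $(ib,(i+1)b)$. After that it never moves, because later tests have larger indices and thresholds above $(i+1)b$. Hence $J$ takes at most $b+1$ values. Its distribution is determined by the $b$ values tested along the main path.

\medskip\noindent\emph{Step 2: regularity.} Assume $\mathcal G$ and $\|z\|\le12$. Averaging over the followers shows that
\begin{equation}\label{small}
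\rho_j(z)\le B\quad\Longrightarrow\quad|\ip{g_{l,0}}z|\le2B\ \text{ and }\ |\ip{g_{l,a}}z|\le3B\quad\text{for all }l\ge j\text{ and all }a.
\end{equation}
With \eqref{final}, this gives $|\Xi|\le2\nu B\le10^{-3}$.

Let $U\subset\mathbb B(0,12)$ be a ball. Let $j_*$ be the least index for which some $z'\in U$ has $\rho_{j_*}(z')\le B$, and fix such a point $z'$. Suppose that $w$ satisfies $|\ip{g_{l,a}}w|\le A$ for all $l\ge j_*$ and all $a$. We run the search at two points $z,z+\lambda w\in U$, with $\lambda>0$, using the same $\tau$.

A test at an index below $j_*$ succeeds at both points. At any other index, the two tested values differ by at most $2\lambda A$. Each $\tau_i$ has density $1/b$, so the searches separate with probability at most $2\lambda A$. If they agree, then $J\ge j_*$ and the two linear forms differ by at most $\lambda A$. Otherwise the forms differ by at most $4B$, by \eqref{small}. Therefore
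\[
|\Xi(z+\lambda w)-\Xi(z)|\le9\nu BA\lambda .
\]
We may take $A=2\sqrt n$ for a unit vector $w$, $A=b$ for $w=\theta$, and $A=3B$ for $w=z'$. Since $27\nu B^2\le10^{-3}$, this proves (a) and (b).

\medskip\noindent\emph{Step 3: the last index is not reached.} Fix the coins of the algorithm, and do not condition on $\mathcal G$. Consider a modified oracle that answers the $q$th query $z_q$ using only groups $l<q$ in the definition of the $\rho_j$. (An empty maximum is $0$.) By \eqref{final}, its search has $J\le q$. So $z_q$ depends only on $\theta$ and the groups $l<q$.

Each form in $\rho_q(z_q)$ is then conditionally Gaussian with variance at most $200$. A union bound over $O(n^5)$ forms shows that $\rho_q(z_q)\le b$ for all $q$ with probability at least $1-n^{-2}$. On this event the modified and true runs coincide. In particular, $J\le Q<2^b$ at every query.

\medskip\noindent\emph{Step 4: information.} Put $v_{l,a}=\theta+\nu g_{l,a}$ for $l<2^b$. For each query $z$ we probe the $b$ values $\rho_j(z)$ on the main path. If $J=2^b$ has positive probability, we abort. Otherwise we probe $\ip{v_{J,0}}z$ for each possible $J$, which determines $\Gamma(z)=\E_\tau\ip{v_{J,0}}z$. Let $\cT$ record all replies. It is a function of the vectors $v_{l,a}$. There are at most $(2b+1)Q$ probes, each of length at most $8n2^b$.

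Let $S_l=\sum_{a\ge0}g_{l,a}$ and $S=\sum_lS_l$. In this paragraph we condition on $\theta$. By Lemma~\ref{probe}(b), the groups are independent given $\cT$. For $l\ne l'$ it follows that
\[
\E\ip{\E[S_l\mid\cT]}{\E[S_{l'}\mid\cT]}=\E\ip{S_l}{S_{l'}}=0 .
\]
Let $\mathcal L$ denote all the leaders. Once $\mathcal L$ is fixed, each listed function depends on at most one follower. The same orthogonality thus holds for the followers given $(\cT,\mathcal L)$. Using Jensen's inequality and then Lemma~\ref{probe}(a) twice, we obtain
\begin{align*}
\E\|\E[S\mid\cT]\|^2&=\sum_l\E\|\E[S_l\mid\cT]\|^2\\
&\le2\sum_l\E\|\E[g_{l,0}\mid\cT]\|^2+2\sum_l\sum_{a\ge1}\E\|\E[g_{l,a}\mid\cT,\mathcal L]\|^2\le Cb^2Q .
\end{align*}

Now let $\theta$ be random again. The centered Gaussian vector $n\theta-S/\nu$ is uncorrelated with every $v_{l,a}$, so it is independent of $\cT$. Let $\hat z$ be the first query answered with a value of at least $1/4$, and let $\hat z=0$ if there is none. Then
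\[
\E\ip{\hat z}\theta=\frac{\E\ip{\hat z}S}{\nu n}\le\frac{Cb\sqrt Q}{\nu n}.
\]
On $\mathcal G$, we have $\ip{\hat z}\theta\ge1/5$ whenever $\hat z\ne0$. By Cauchy--Schwarz, the complement of $\mathcal G$ contributes at least $-10/n$ to the expectation. Hence $\PP(\mathcal G,\ \hat z\ne0)\le Cb\sqrt Q/(\nu n)+C/n$.

Finally, on $\mathcal G$ a point within $1/2$ of $\theta$ has $\Gamma\ge0.36-10^{-3}$. Querying such a point forces $\hat z\ne0$, unless the run aborts. Step 3 bounds the probability of aborting, and the last claim follows.

\subsection{Proof of Lemma~\ref{base}}

Take $\nu=\min\{10^{-6}b^{-4},\,G/(360b^2\sqrt n)\}$, and condition on $\mathcal G$. Let $\psi(0)=0$, $\psi'(r)=\min\{r,10\}$ and $\chi=1-\ramp_{5,10}$. Define
\begin{gather*}
h_0(1000z)=5000\,\psi(\|z\|),\qquad h(1000z)=5000\,\big[\psi(\|z\|)-\chi(\|z\|)\Gamma(z)\big],\\
e(1000z)=1-\ramp_{1/4,1/2}(\|z-\theta\|).
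\end{gather*}
By Lemma~\ref{mask}(a), $|h-h_0|\le60000$. Both functions have Lipschitz constant at most $70+180\nu b^2\sqrt n\le G$, and $e$ is $0.004$-Lipschitz. This is M1.

For M2, let $U$ be an open ball of radius $10^{-3}$ and center $z$ in the rescaled variable, on which $e$ is not identically $1$. It suffices to make the bracket decrease at rate $1/5$. When $\|z\|\le11$, let $z'$ be given by Lemma~\ref{mask}(b).
\begin{itemize}
\item Let $\|z\|\le4$, and put $w=\theta-z'$. Then $\|w\|\ge0.248$, and $\ip{y-\theta}w\le-0.24\|w\|$ for $y\in U$. So $e$ is nondecreasing along $w$. The gradient of the bracket is $y-\theta-\nabla\Xi(y)$. Its inner product with $w$ is at most $-0.24\|w\|+0.002\le-\|w\|/5$.
\item Let $4<\|z\|\le11$, so that $e=0$. Along $-z'/\|z'\|$, at a point of norm $r$, the term $\psi$ decreases at rate $0.99\min\{r,10\}$. The other term vanishes for $r\ge10$, and otherwise its derivative is at most $0.22r+1.11$. Since $r>3.99$, the net rate exceeds $1$.
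\item Let $\|z\|>11$. Then $e=0$ and $h=h_0$, and the direction $-z/\|z\|$ works.
\end{itemize}

An evaluation of $h$ needs at most one evaluation of $\Gamma$ in $\mathbb B(0,10)$. Also, $e>0$ only within $1/2$ of $\theta$. Lemma~\ref{mask} therefore gives M3 for all $Q\le c_\pi\nu^2n^2/b^2$. Since $\nu^2n^2/b^2\ge cn\min\{n,G^2\}/b^{10}$, the lemma follows.

\subsection{Proof of Lemma~\ref{chain}}

\emph{Construction.} Take independent copies $(h_j,e_j)$, $1\le j\le k$, of the maze. Write a point of the new space as $(Rs,Ry,z)$, with $s\in\R$, $y\in\R^{n_0}$ and $z\in\R^n$. Let $a_0=0$, and let $a_1,\dots,a_k$ be independent and uniform in $\mathbb B(0,20)\subset\R^{n_0}$. Put $S=500k$ and $s_j=s-500(j-1)$. \emph{Stage} $j$ is the region $0\le s_j<500$. Define
\begin{align*}
\alpha_j&=\ramp_{10,20}(s_j)-\ramp_{480,490}(s_j),&\lambda_j&=\ramp_{30,40}(s_j)-\ramp_{460,470}(s_j),\\
\gamma(s)&=\sum_j\ramp_{50,450}(s_j)(a_j-a_{j-1}),&\varrho&=\|y-\gamma(s)\|,\\
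g&=1-\sum_j\lambda_j\,(1-e_j(z)),&\varphi&=1-\ramp_{1,2}(\varrho).
\end{align*}
The path $\gamma$ is the center of a tube, and $\|\gamma'\|\le0.1$. The factor $g\in[0,1]$ is a gate. While the tube moves in stage $j$, the gate hides it unless $z$ lies in the exit of maze $j$. The new maze is
\begin{align*}
\bar h_0&=h_0(z)+2R(|s|+\|y\|),\\
\bar h&=\bar h_0+\sum_j\alpha_j\,(h_j(z)-h_0(z))-4Rg\,\big[(3-\varrho)_++\clip_{0,S}(s)\,\varphi\big],\\
\bar e&=\varphi\,\ramp_{S-3,S-2}(s).
\end{align*}
At most one $\alpha_j$ is nonzero, so $|\bar h-\bar h_0|\le(13+4S)R\le2100kR$. The product rule gives the Lipschitz constant $C(G+k\omega)$, and $\bar e$ is $(3/R)$-Lipschitz. This is M1.

\medskip\noindent\emph{Descent directions.} Consider an open unit ball. On it, $s$ and $y$ stay within $0.01$ of their central values, and $\varrho$ stays within $0.011$.

Suppose first that $g$ is not identically $1$ on the ball. Then, for some $j$, we have $\alpha_j=1$ throughout, and $e_j$ is not identically $1$ on the projected ball. Use the direction in $z$ that M2 gives for maze $j$. Along it $h_j$ decreases at rate $1$, $g$ is nondecreasing, and $\bar e$ is constant.

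Now suppose that $g=1$ on the ball. The terms $\sum_j\alpha_j(h_j-h_0)$ and $4R(3-\varrho)_+$ together change at rate at most $0.5$ in the first coordinate. We distinguish cases by the values at the center.
\begin{itemize}
\item If $0.9\le\varrho\le2.1$, move $y$ in the direction of the central value of $\gamma(s)-y$. Then $R\varrho$ decreases at rate $0.99$. So $\bar h$ decreases at rate $4(0.99)-2>1$, and $\bar e$ is nondecreasing.
\item If $\varrho>2.1$, then $\varphi=\bar e=0$. For $|s|\ge1$, moving $s$ toward $0$ gives rate $1.5$. For $|s|<1$ we have $\gamma=0$, and moving $y$ toward $0$ gives rate $1.9$.
\item If $\varrho<0.9$, then $\varphi=1$. For $s\le S-1$, the function $2|s|-4\clip_{0,S}(s)$ has slope $-2$. Increasing $s$ then gives rate $1.5$ and does not decrease $\bar e$. For $s>S-1$, $\bar e$ is identically $1$.
\end{itemize}
This proves M2.

\medskip\noindent\emph{Difficulty.} Fix an algorithm with at most $kQ/2$ queries. A query \emph{solves} stage $j$ if it lies in that stage and has $e_j(z)>0$. Until this happens, a query in stage $j$ can be simulated with one evaluation of $h_j$. Queries in other stages do not involve maze $j$. By M3, stage $j$ is solved within its first $Q$ queries with probability at most $\pi$. At least half of the stages receive at most $Q$ queries. By Markov's inequality, all stages are solved with probability at most $2\pi$.

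It remains to consider runs that reach the exit without solving some stage $j$. Call a query \emph{lucky} if $s_j\ge450$ and $\varrho<3$. Every query in the exit is lucky. Modify $\bar h$ by setting $e_j=0$, and by setting $g=0$ wherever $s_j\ge50$. The modified function is independent of $a_j,\dots,a_k$. It agrees with $\bar h$ at every query that neither solves stage $j$ nor is lucky. So the run on the modified function must also make a lucky query.

For $s_j\ge450$, the point $\gamma(s)$ is a convex combination of $a_j,\dots,a_k$ with one weight at least $1/2$. Each query of the modified run is therefore lucky with probability at most $(6/20)^{n_0}\le2^{-n_0}$. A union bound over queries and stages gives M3.

\subsection{Proof of Theorem~\ref{lower}}

By choosing $C_p$ large, we may assume that $T$, $\kappa$ and $M$ exceed any required function of $p$. Put
\[
q=4p,\qquad n_0=\Big\lfloor\frac M{2q}\Big\rfloor-1,\qquad n=M-q(n_0+1),\qquad k=\Big\lfloor\frac{(T/480000)^{1/q}}{2100}\Big\rfloor .
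\]
Then $n\ge M/2$, $c_pT\le k^q\le T$, and $k^2\le\sqrt\kappa$. Start from Lemma~\ref{base} with $\pi=2^{-q}/6$ and $G=c'_p\kappa$, where $c'_p$ is small. Apply Lemma~\ref{chain} $q$ times.

Each added error term is at most $T^2M^22^{-n_0}\le\pi$. We obtain a maze $(h,e)$ in $\R^M$ whose probability parameter is at most $2^{q+1}\pi=1/3$. Its first parameter is at most $T/8$. Its Lipschitz constant is at most $C^{q+1}(G+k^2)\le\kappa/2$. Its query parameter is
\[
Q_*\ge c_p\,T\,M\min\{M,\kappa^2\}/\log^{10}M .
\]

Let $f(x)=4\delta\epsilon\,h(x/(2\delta))$. This function is $L$-Lipschitz, and M1 gives $f(0)-\inf f\le\Delta$. Suppose that $e(x/(2\delta))=0$. By M2, $f$ decreases at rate $2\epsilon$ along one unit vector throughout the open ball of radius $2\delta$ about $x$. Then every element of $\partial_\delta f(x)$ has norm at least $2\epsilon$. So every $(\delta,\epsilon)$-stationary point lies in the rescaled exit.

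Count the output as one more query. By M3, an algorithm with at most $Q_*-1$ evaluations of $f$ succeeds with probability at most $1/3$ on average over $f$, and hence on some fixed $f$. A network method can be simulated by one machine. Taking $f_1=f$ and $f_i=0$ for $i>1$ proves the first claim. Taking $f_i=f/N$ proves the second.

\subsection{Proof of Lemma~\ref{cutlemma}}

Each round uses $O(K)$ evaluations. The current chord always has slope at least $s$, so $s\le e^\ell\|w\|$. After at most $3\ell$ updates, we have $\|w\|\le\ell^3+3\ell^2\sqrt n\le W\le e^\ell$. Since $2^{3\ell}>e^{2\ell}$, there are fewer than $3\ell$ updates. We call a quantity \emph{negligible} if it is $O(e^{-6\ell})$. Note that $K\le e^{3\ell/2}$.

Steps 1 to 3 show that, from any state, a round makes an update or terminates with probability at least an absolute constant. In these steps we divide $\Phi$ by $s$, so that $s=1$. Let $P$ be the sum, over the chords in line 3, of the probabilities of having slope at least $2$. If $P\ge1/100$, the claim follows from the independence of these chords. We therefore assume $P<1/100$.

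\medskip\noindent\emph{Step 1: slopes are stable at most scales.} Put $\chi(t)=\clip_{0,6}(t+4)$. If $t=(t_1+t_2)/2$, then
\begin{equation}\label{mid}
\tfrac12\big(\chi(t_1)^2+\chi(t_2)^2\big)-\chi(t)^2\ge\tfrac12\big(\chi(t_1)-\chi(t)\big)^2-54\cdot\mathbf 1\{\max(t_1,t_2)\ge2\}.
\end{equation}
For $t_1,t_2<2$, this follows by expanding the squares and using $2\chi(t)\le\chi(t_1)+\chi(t_2)$. Otherwise it follows from $0\le\chi\le6$.

Write $\chi_k(x,v)=\chi(D(x,r_k,v))$. The chord $(X_{k+1},r_{k+1},w)$ is distributed as a random half of $(X_k,r_k,w)$. By the Lipschitz bound, $\E\chi_0(X_0,w)^2\ge24.99$. Summing \eqref{mid} gives $\E\chi_k(X_k,w)^2\ge24.99-108P\ge23.9$. Since $\chi(1/2)^2=20.25$ and $\chi^2\le36$, we get
\begin{equation}\label{rise}
\PP\big(D(X_k,r_k,w)\ge1/2\big)\ge1/5\qquad(k\le K).
\end{equation}

The point $X=X_{2m}$ contains the Gaussian term $r_mz$. Shifting it by a vector independent of $z$, with mean norm $O(r_{2m}W)$, changes its law negligibly in total variation. This remains true jointly with any variables independent of $z$. In particular, for $k\ge2m$ we may replace $X_k$, or the midpoint of a chord starting there, by $X$. Summing \eqref{mid} now gives
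\begin{equation}\label{telescope}
\sum_{k=2m}^{K-1}\E\big(\chi_{k+1}(X,v)-\chi_k(X,v)\big)^2\le C\qquad\text{for }v=w\text{ and for }v=w+\zeta .
\end{equation}

From now on, $k$ is uniform as in line 4, and $\vartheta^2:=m^2/K=400/(\ell W^2)$. Let $-1\le i\le m$. Let $U$ be a random vector with $\E\|U\|^2\le CW^2$ such that $(U,v)$ is independent of $(X,k)$. We claim that
\begin{equation}\label{stable}
\E\big(\chi_{k+i}(X+r_kU,v)-\chi_k(X,v)\big)^2\le C\vartheta^2 .
\end{equation}
Compare each term with its value at level $k-m$. By Cauchy--Schwarz over at most $2m$ increments, \eqref{telescope} and the shift property, each comparison costs at most $Cm^2/K$. At level $k-m$ the two terms differ by at most $2e^\ell2^{-m}\|U\|$, which is negligible in mean square. This proves \eqref{stable}.

\medskip\noindent\emph{Step 2: approximate linearity.} Let $\mathcal A$ be the event $D(X,2r_k,w)\ge1/2$. By \eqref{rise} and the shift property, $\PP(\mathcal A)\ge1/6$. Put $A(\zeta)=D(X,r_k,w+\zeta)$. On $\mathcal A$,
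\[
A(\zeta)+D\big(X+r_k(w+\zeta),r_k,w-\zeta\big)=2D(X,2r_k,w)\ge1 .
\]
Since $k$ is uniform, each term on the left is at least $2$ with probability at most $C/K$. Hence $\PP(\mathcal A,\ A(\zeta)\notin[-1,2])\le C/K$.

Write $\xi=(\zeta+\zeta')/\sqrt2$, with $\zeta,\zeta'$ independent standard Gaussians. Then
\[
\frac{\Phi(Z+\sigma\xi)-\Phi(X)}{r_k}=A(\zeta)+D\big(X+r_k(w+\zeta),r_k,w+\zeta'\big).
\]
The last slope is below $2$ except with probability $C/K$, and \eqref{stable} compares it with $A(\zeta')$. Here we use that $\min\{1,|t-t'|\}\le|\chi(t)-\chi(t')|$ for $t<2$ and $t'\in[-1,2]$. The same argument applies to $-\xi$. Put
\[
\psi(\zeta)=\big(\clip_{-1,2}A(\zeta)-\clip_{-1,2}A(-\zeta)\big)/(2\sqrt2).
\]
We obtain
\[
\E\big[\mathbf 1_{\mathcal A}\min\{1,(\Psi(\xi)-\psi(\zeta)-\psi(\zeta'))^2\}\big]\le C\vartheta^2 .
\]
Since $|\psi|\le1.1$, both $\PP(\mathcal A,\ \Psi(\xi)\ne\hat\Psi(\xi))$ and $\E[\mathbf 1_{\mathcal A}(\hat\Psi(\xi)-\psi(\zeta)-\psi(\zeta'))^2]$ are at most $C\vartheta^2$.

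Fix $(X,k)$, and let $\hat\Psi_j$ be the Hermite component of $\hat\Psi$ of degree $j$. Its projection onto functions of $\zeta$ has squared $L^2$ norm $2^{-j}\|\hat\Psi_j\|_2^2$, and likewise for $\zeta'$. So the squared distance from $\hat\Psi(\xi)$ to sums of a function of $\zeta$ and a function of $\zeta'$ is $\sum_{j\ge1}(1-2^{1-j})\|\hat\Psi_j\|_2^2$. As $\hat\Psi$ is odd, this is at least $\frac34\E_\xi(\hat\Psi-\ip{a_*}\xi)^2$, where $a_*=\E_\xi[\xi\hat\Psi]$.

Next choose $i$ with $1/(200W)<2^{-i}\le1/(100W)$, and put $t=2^{-i}/\sqrt2$. Then
\[
\Psi(\xi+tw)-\Psi(\xi)=\tfrac t2\big[D(Z+\sigma\xi,r_{k+i},w)+D(Z-\sigma\xi-r_{k+i}w,r_{k+i},w)\big].
\]
By \eqref{stable}, the probability that $\mathcal A$ holds and one of these slopes is below $1/4$ is at most $C\vartheta^2$. Markov's inequality now shows that, with probability at least $1/10$ over $(X,k)$,
\begin{equation}\label{good}
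\E_\xi(\hat\Psi-\ip{a_*}\xi)^2+\PP_\xi(\Psi\ne\hat\Psi)+\PP_\xi\big(\Psi(\xi+tw)-\Psi(\xi)<t/4\big)\le C\vartheta^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the fit is accepted.} Assume \eqref{good}. One update in line 5 increases $\|a_1-a_*\|^2$ by at most
\[
\frac{(\hat\Psi(\xi)-\ip{a_*}\xi)^2-\ip{a_1-a_*}\xi^2}{\|\xi\|^2+n}.
\]
Cauchy--Schwarz gives $\E[\|\xi\|^2/(\|\xi\|^2+n)]\ge n/(2n+2)\ge1/4$. The expected increase is thus at most $C\vartheta^2/n-\|a_1-a_*\|^2/(4n)$. Since $\|a_*\|\le3$, the final iterate has $\E\|a_1-a_*\|^2\le C\vartheta^2$.

We have $\vartheta^2/\eta^2=O(1/\ell)$. So, with probability at least $1/2$, the fit satisfies $\PP_\xi(|\Theta|\ge\eta)\le1/10$. The laws of $\xi$ and $\xi+tw$ are within $1/100$ in total variation. Hence some $\xi$ has $|\Theta(\xi)|<\eta$, $|\Theta(\xi+tw)|<\eta$ and $\Psi(\xi+tw)-\Psi(\xi)\ge t/4$. It follows that
\[
\ip{a_1}w\ge1/4-2\eta/t\ge1/6 .
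\]

Let $\bar p$ and $\bar d$ be the means of $\hat p$ and $\hat d$, given everything before line 6. Then $\|\bar d\|\le\eta$. For any fixed $v$, the Hoeffding and sub-Gaussian bounds give
\begin{equation}\label{conc}
|\hat p-\bar p|\le\frac C{\sqrt{n\ell}},\qquad|\ip{\hat d-\bar d}v|\le\frac{C\eta\|v\|}{\sqrt{n\ell}}
\end{equation}
with probability at least $1-e^{-\ell}$, whether or not \eqref{good} holds. Taking $v=w$ gives $\hat p\ge1/2$ and $\ip aw\ge1/6-4\eta W\ge1/8$. So line 7 accepts.

Each round therefore updates or terminates with constant probability. As there are fewer than $3\ell$ updates, all $\ell^2$ rounds are used up with probability at most $e^{-\ell}$. The norm test in line 1 is also triggered with probability at most $e^{-\ell}$.

\medskip\noindent\emph{Step 4: proof of (a).} It suffices to show that $\ip a{w-w_0}\le\ell^2\|a\|$ with high probability. Draw the randomness for all rounds in advance. A \emph{history} specifies which draws in line 3 were adopted and which round was last. There are at most $e^{7\ell^2}$ histories.

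Fix a history, and compute $Z$, $w$ and $a$ as if it had occurred, with $a=0$ when $\hat p=0$. Condition on all levels and all variables $\tau$. Then $w-w_0=\sum_j\zeta_j$ has fewer than $3\ell$ terms. The point $Z$ is a constant plus a scalar combination of independent standard Gaussian vectors. The first vector $z$ has coefficient $2^{-m}$. Each $\zeta_j$ has a coefficient in $[0,3\cdot2^{-2m}]$, because $r\le2^{-2m}$ once it is adopted and $r$ at least halves at each update.

Gaussian regression gives $w-w_0=\lambda Z_0+w'$. Here $Z_0$ is $Z$ standardized and $0\le\lambda\le9\ell2^{-m}$. The vector $w'$ is centered Gaussian, independent of $Z$, with covariance at most $3\ell I$. The vector $a$ depends only on $Z$ and the samples $\xi$, so it is independent of $w'$. Hence, except with probability $2e^{-8\ell^2}$,
\[
\ip a{w-w_0}\le(1+4\ell\sqrt{3\ell})\|a\|\le\ell^2\|a\| .
\]
A union bound over histories proves (a).

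\medskip\noindent\emph{Step 5: proof of (b).} The translations $r_mz$ that enter $Z$ have total length at most $2^{1-m}\ell\sqrt n$. The direction $w$ differs from $w_0$ only when $r\le2^{-2m}$. Thus $Z$ lies within $1/2$ of $[0,w_0]$. Since
\[
\nabla\Psi(\xi)=\big(\nabla\Phi(Z+\sigma\xi)+\nabla\Phi(Z-\sigma\xi)\big)/(2s),
\]
we have $\ip{\nabla\Psi}v\le0$ unless $\sigma\|\xi\|>1/2$. That event has probability at most $4\sigma^2n$. Gaussian integration by parts gives
\[
\ip{\bar d}v+\bar p\ip{a_1}v=\E\big[\mathbf 1\{|\Theta|<\eta\}\ip{\nabla\Psi}v\big]\le4\sigma^2ne^\ell\|v\|\le e^{-\ell}.
\]
If \eqref{conc} holds and $\hat p\ge1/2$, then $\bar p\ge1/4$. As $\eta\|v\|\le\sqrt n$, we conclude that
\[
\ip av\le\frac{\ip{\hat d}v}{\hat p}-\frac{\ip{\bar d}v}{\bar p}+4e^{-\ell}\le\frac C{\sqrt\ell}\le\frac1{16}.
\]
A union bound over the rounds proves (b).

\subsection{Proof of Theorem~\ref{upper}}

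Each move lowers $f$ by at least $\delta\epsilon/8$, so at most $8T+1$ points $x$ are visited. Each receives at most $I=\lceil4M\log(8\kappa)\rceil$ cuts. This gives the cost.

When the descent test fails, $\Phi(w_0)-\Phi(0)\ge1$. Since $\|\bar u\|\le1$ and $\|\Sigma\|\le1$, the function $\Phi$ is $e^\ell$-Lipschitz. Points within distance $1$ of $[0,w_0]$ correspond to points of $\mathbb B(x,\delta)$. So Lemma~\ref{cutlemma} applies with $n=M+1$.

Suppose that Lemma~\ref{cutlemma}(a) holds for a cut $a=(a',a_0)$. Write $q=\Sigma^{-1/2}(u-\bar u)$. Every retained $u$ satisfies $\ip a{v_u}\le\frac12(\ell^3a_0+\ell^2\|a\|)$, that is,
\[
\ip{a'}q\le(\|a\|/\ell-a_0)/2 .
\]
If $a'=0$, then $a_0>0$ and nothing is retained. Otherwise the right side is at most $2\|a'\|/\ell$. For $a_0\ge0$, this follows from $\|a\|\le\|a'\|+a_0$. For $a_0<0$, it follows from $|a_0|\le\|a\|/\ell$. By F3, the cut retains at most $3/4$ of the volume. After $I$ such cuts, at most a fraction $(8\kappa)^{-M}$ of the unit ball remains.

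Now suppose that $x$ is not $(\delta,\epsilon)$-stationary. Then some unit vector $u_*$ has $\ip g{u_*}\le-\epsilon$ for all $g\in\partial_\delta f(x)$. Let $\mathcal B=\mathbb B(3u_*/4,1/(4\kappa))\subset\mathbb B(0,1)$. Every $u\in\mathcal B$ satisfies $\ip gu\le-\epsilon/2$ for all such $g$. Hence $\Phi$ is nonincreasing along $v_u$ within distance $1$ of $[0,w_0]$. While $u\in\Omega$, F2 gives $\|v_u\|\le n\ell^4$. By Lemma~\ref{cutlemma}(b), each fixed $u\in\mathcal B$ is removed with probability at most $Ie^{-\ell/2}$.

If the algorithm outputs $x$, then either Lemma~\ref{cutlemma}(a) failed for some cut, or at least half of $\mathcal B$ was removed. By Fubini's theorem and Markov's inequality, this has probability at most $3Ie^{-\ell/2}$. Summing over the visited points bounds the failure probability by $3I(8T+1)e^{-\ell/2}\le1/3$.

\end{document}
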